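# How Much Can Pooling Gain? Exact Efficiency Bounds for Ex-post Variance Functionals under Rough Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling intraday returns with similar variances can sharpen estimates of quarticity, betas and other ex-post measures of risk. This paper determines the largest possible first-order gain. Returns are equally spaced, conditionally Gaussian and free of noise. Their variances are bounded above and below and have a known Hölder exponent $\alpha\le 1/2$ in a moment sense. For one asset, the intraday average of any smooth function of the variance can be estimated at rate $\sqrt n$, however small $\alpha$ is. The exact local minimax constant is a step function of $\alpha$. It is the sum of the first $\lfloor 1/(2\alpha)\rfloor$ terms of an explicit series whose first term is the classical efficiency bound. Feedback from past returns to volatility adds exactly one term. At the jump points these constants are limits as the Hölder radius grows. For several assets the same results hold for functions that solve a system of second-order differential equations. For every other smooth function the minimax rate is slower than $\sqrt n$ once $\alpha<1/4$, or $\alpha<1/2$ under feedback, and we determine it. A one-factor beta solves the system. Correlations, idiosyncratic variances and two-factor betas do not.

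Key words: efficiency bound, normal mixture, pooling, posterior matching, quarticity, rough volatility

## 1 Introduction

Many ex-post measures of risk are intraday averages of a function $g$ of the local variance. Andersen et al. (2003) and Barndorff-Nielsen & Shephard (2002) developed the leading example, realized variance. That estimator, like realized quarticity and other power variations, transforms each return separately. The alternative is to pool returns that have similar variances.

Two forms of pooling have been proposed. Mykland & Zhang (2009) pool consecutive returns in blocks. With growing blocks, Jacod & Rosenbaum (2013) reach the asymptotic variance $2\int c_t^2g'(c_t)^2dt$, where $c_t$ is the spot variance. For quarticity this lowers the constant from $32/3$ to $8$. Clément et al. (2013) and Renault et al. (2017) establish that variance as an efficiency bound, and Li et al. (2019) and Li & Liu (2021) attain it with other estimators and under more general dynamics. Griffin, Liu & Maheu (2019) instead leave the volatility path unrestricted. They treat returns as exchangeable draws from a normal mixture, let the data form the clusters, and ask when pooling makes a substantial difference.

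The two approaches lie at opposite ends of a scale. Blocking needs nearby variances to be very close, while exchangeability makes no use of time. Gatheral et al. (2018) put the regularity of volatility near $\alpha=0.1$, well between these ends. Chong et al. (2024) give the minimax theory for estimating this exponent. To our knowledge the efficiency bound for variance functionals across this range has not been determined.

This paper finds it in the conditionally Gaussian return model used by Griffin et al. (2019). For one asset with variance near $c$, the smallest attainable value of $n$ times the worst-case mean squared error converges to

$$
v_K(c)=\sum_{k=1}^{K}\frac{4^k}{(2k)!}\,\big(c^kg^{(k)}(c)\big)^2 .
$$

Here $K=\lfloor 1/(2\alpha)\rfloor$ if volatility is exogenous, and $K=\lfloor 1/(2\alpha)\rfloor+1$ if it may respond to past returns. When $1/(2\alpha)$ is an integer, this is the limit for a large Hölder radius. The first term is the classical bound. The full series is the variance of the unpooled estimator, when one exists. The largest gain from pooling is therefore the tail of the series. Explicit estimators attain every step.

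The mixture model turns out to be least favorable, even when volatility is persistent. We construct slowly moving variances whose returns have *exactly* the law of independent draws from a prescribed normal mixture. The regularity of the path limits the width of the mixing distribution, and the width determines how many of its moments matter at the scale $n^{-1/2}$. That number is $K$.

With several assets, different mixing distributions can produce the same returns. This splits smooth functions of the covariance matrix into two groups. Solutions of the equations (5) below have a finite bound for every $\alpha>0$. For all others, uniform estimation at rate $\sqrt n$ is impossible when volatility is rough enough.

Several tools come from earlier work. Unbiased estimation of polynomial approximations and moment-matching lower bounds are used by Lepski et al. (1999) and Cai & Low (2011). Higher-order corrections around a pilot estimate are used by Bickel & Ritov (1988), Birgé & Massart (1995) and Robins et al. (2008). There low smoothness eventually reduces the rate, whereas here, for one asset, the rate survives and the constant passes through infinitely many steps. Zhang (2005) gives information bounds for sums of latent variables in i.i.d. mixtures. Our construction of persistent variances adapts the posterior matching scheme of Shayevitz & Feder (2011). Liu (2026) uses a different device, jumps that react to the price, to hide variance in lower bounds for other targets.

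Section 2 sets out the model and the estimators. Section 3 gives the efficiency bounds. Section 4 treats the remaining functionals and unrestricted volatility. Examples are in Section 5 and Section 6 concludes. Proofs are in the Appendix.

## 2 Estimation of Ex-post Variance Functionals

### 2.1 Model of Intraday Returns

Consider one day with $n$ equally spaced log returns on $d$ assets,

$$
r_i=n^{-1}\mu_i+n^{-1/2}c_i^{1/2}z_i,\qquad i=1,\dots,n. \tag{1}
$$

For some filtration $(\mathcal F_i)_{i\ge0}$, the drift $\mu_i$ and covariance matrix $c_i$ are $\mathcal F_{i-1}$-measurable. The shock $z_i\sim N(0,I_d)$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Only the returns are observed. The target is

$$
\theta_n=\frac1n\sum_{i=1}^n g(c_i). \tag{2}
$$

For $d=1$ and $g(c)=c$ this is the ex-post variance of Griffin et al. (2019).¹ We write $x_i=\sqrt n\,r_i$, $X_i=x_ix_i'$ and $y_i=c_i^{1/2}z_i$. The $N(0,c)$ density is $\varphi_c$.

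Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with Frobenius norm $|\cdot|$. Fix $\lambda>1$ and let $\mathcal C\subset\mathbb S$ consist of the matrices with eigenvalues in $[1/\lambda,\lambda]$. Fix also

$$
0<\alpha\le\tfrac12,\qquad J=\lfloor 1/(2\alpha)\rfloor,\qquad 2J+4\le q<\infty .
$$

Throughout, $g$ is $J+2$ times continuously differentiable on the positive definite matrices, and $\|\cdot\|_q$ is the $L^q$ norm.

The *feedback class* $\mathcal P^F_n(L)$ contains all models (1) with $|\mu_i|\le L$, $c_i\in\mathcal C$ and

$$
\|c_i-c_j\|_q\le L\,(|i-j|/n)^\alpha\quad\text{for all } i,j. \tag{3}
$$

The *exogenous class* $\mathcal P^E_n(L)$ is the subclass in which all $\mu_i$ and $c_i$ are $\mathcal F_0$-measurable. Condition (3) holds, for example, for Lipschitz functions of a fractional Brownian motion with Hurst index $\alpha$. The *order* of a class is

$$
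K=J\ \text{ for }\mathcal P_n^E(L),\qquad K=J+1\ \text{ for }\mathcal P_n^F(L). \tag{4}
$$

### 2.2 A Sequence of Variance Bounds

For $u,w\in\mathbb R^d$ put $u\circ w=(uw'+wu')/2$. Let $D^kg(a)$ be the $k$-th derivative of $g$ at $a$, a symmetric $k$-linear form on $\mathbb S$.

**Condition S.** For all $a\in\mathcal C$ and $u,w\in\mathbb R^d$,

$$
\Box_{u,w}\,g(a)\equiv D^2g(a)[u\circ u,\,w\circ w]-D^2g(a)[u\circ w,\,u\circ w]=0. \tag{5}
$$

This is a system of the ultrahyperbolic type studied by John (1938). It holds automatically when $d=1$. It also holds for any smooth function of one portfolio variance $w'cw$.

With $a_1,\dots,a_d$ the columns of $a^{1/2}$, define

$$
v_K(a)=\sum_{k=1}^K\frac{4^k}{(2k)!}\sum_{j_1,\dots,j_{2k}=1}^d\Big(D^kg(a)[a_{j_1}\circ a_{j_2},\dots,a_{j_{2k-1}}\circ a_{j_{2k}}]\Big)^2. \tag{6}
$$

For $d=1$ this is the formula in the Introduction. For every $d$, $v_1$ is the integrand of the asymptotic variance in Jacod & Rosenbaum (2013).

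### 2.3 Estimators with Partial Pooling

For a polynomial $P$ on $\mathbb S$ with homogeneous parts $P_{(k)}$, set

$$
P^\sharp(x)=\sum_{k\ge0}\frac{P_{(k)}(xx')}{(2k-1)!!},\qquad (-1)!!=1.
$$

For $d=1$ this replaces $c$ by $x^2$, $c^2$ by $x^4/3$, and so on. Let $T_a^k$ be the Taylor polynomial of $g$ of degree $k$ at $a$.

The estimators use one long block and $J+1$ short blocks of past returns. Put

$$
N=\lceil n^{2\alpha/(2\alpha+1)}\rceil,\qquad m=\lceil\log n\rceil,\qquad \ell=(J+1)m .
$$

For $i\ge\ell+2$, average $X_j$ over $\max(1,i-\ell-N)\le j\le i-\ell-1$, and let $\hat c_i$ be the projection of this average on $\mathcal C$. Divide $\{i-\ell,\dots,i-1\}$ into $J+1$ consecutive blocks of length $m$. Let $A_{i,1},\dots,A_{i,J+1}$ be the averages of $X_j$ over these blocks. Define

$$
P_i^F(c)=T^{J+1}_{\hat c_i}(c),\qquad
P_i^E(c)=T^{J+1}_{\hat c_i}(c)-\frac{D^{J+1}g(\hat c_i)[c-A_{i,1},\dots,c-A_{i,J+1}]}{(J+1)!}. \tag{7}
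$$

With $P_i=P_i^F$ in the feedback class and $P_i=P_i^E$ in the exogenous class, the estimator is

$$
\hat\theta_n=\frac1n\sum_{i=\ell+2}^nP_i^\sharp(x_i). \tag{8}
$$

The long block locates the variance roughly. The current return then corrects for the first $K$ powers of the gap between $c_i$ and the pooled value. In $P_i^E$ the terms of degree $J+1$ cancel, so under exogeneity the short blocks take over the highest-order correction.

## 3 Efficiency

### 3.1 Risk of the Estimators

Let $\psi_K(x;a)=(T^K_a)^\sharp(x)-g(a)$.

**Theorem 1.** *Take either class, with order $K$ given by (4) and any $L>0$. Suppose that Condition S holds or that $K=1$. Then, uniformly over the class,*

$$
\Big\|\sqrt n(\hat\theta_n-\theta_n)-\frac1{\sqrt n}\sum_{i=1}^n\psi_K(y_i;c_i)\Big\|_2\to0,
\qquad
nE(\hat\theta_n-\theta_n)^2-\frac1n\sum_{i=1}^nE\,v_K(c_i)\to0. \tag{9}
$$

*Suppose also that, along a sequence of models in the class, $n^{-1}\sum_iv_K(c_i)-\bar v_n\to0$ in probability, where $\bar v_n$ is $\mathcal F_0$-measurable and bounded below by a positive constant. Then*

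$$
\frac{\sqrt n(\hat\theta_n-\theta_n)}{\big(n^{-1}\sum_{i\ge \ell+2}v_K(\hat c_i)\big)^{1/2}}\xrightarrow{d}N(0,1).
$$

In the exogenous class the additional condition holds whenever $v_K>0$ on $\mathcal C$.

### 3.2 Mixtures Generated by Persistent Volatility

In a mixture model each return receives a new independent variance, which appears to rule out persistence. The next result shows that the same returns can arise from variances that persist for about $\tau$ observations.

Let $\gamma:[0,1]\to\operatorname{int}\mathcal C$ be a deterministic path with $|\gamma(t)-\gamma(t')|\le L_0|t-t'|^\alpha$. Put $\gamma_i=\gamma(i/n)$, and let $\mathbb T=\mathbb R/\mathbb Z$ be the circle.

**Proposition 1.** *Let $S_1,\dots,S_n:\mathbb T\to\mathbb S$ be bounded by $M$ and $M$-Lipschitz, with $\sup_s|S_i(s)-S_j(s)|\le M(|i-j|/n)^\alpha$. Let $0<\delta\le1$ be such that $C_i(s)=\gamma_i+\delta S_i(s)$ always lies in $\mathcal C$, and let $1\le\tau\le\min(n,\delta^{-2})$. There is a driftless model (1), with $c_i=C_i(U_i)$ and each $U_i$ uniform on $\mathbb T$, in which:*

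*(a) $x_1,\dots,x_n$ are independent with densities $p_i=\int_0^1\varphi_{C_i(s)}\,ds$;*

*(b) $\|c_i-c_j\|_q\le\{L_0+C\delta(n/\tau)^\alpha\}(|i-j|/n)^\alpha$;*

*(c) $\operatorname{Var}(\theta_n)\le C\delta^2\tau/n$.*

*The constant $C$ depends only on $M,q,d,\lambda$ and $g$. If $\tau=1$ the model can be taken to be exogenous.*

When $d=1$ and $C_i$ does not depend on $i$, part (a) is the sampling model of Griffin et al. (2019) for a given mixing distribution.

### 3.3 The Efficiency Bound

For either class define the local minimax risk

$$
\mathcal R_n(\varepsilon,L)=\inf_{\tilde\theta}\ \sup\ nE(\tilde\theta-\theta_n)^2 .
$$

The infimum is over all measurable functions of the returns. The supremum is over the models in the class with $\max_i|c_i-\gamma_i|\le\varepsilon$ almost surely.

**Theorem 2.** *Take either class, with order $K$ given by (4). Suppose that Condition S holds or that $K=1$. If $1/(2\alpha)$ is not an integer, then for every $L>L_0$,*

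$$
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\varepsilon,L)
=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\varepsilon,L)
=\int_0^1v_K(\gamma(t))\,dt. \tag{10}
$$

*If $1/(2\alpha)$ is an integer, (10) holds with $\lim_{\varepsilon\downarrow0}$ replaced by $\lim_{\varepsilon\downarrow0}\lim_{L\to\infty}$. In both cases $\hat\theta_n$ attains the bound.*

The bound applies to every way of pooling, including blocks, clusters and Bayesian combinations of the two.² It also gives the global constant. Taking $\gamma$ constant and using (9), the minimax value of $nE(\tilde\theta-\theta_n)^2$ over the whole class converges to $\max_{\mathcal C}v_K$, for every $L>0$, when $1/(2\alpha)$ is not an integer.

## 4 Other Functionals and Unrestricted Volatility

### 4.1 Failure of Condition S

**Theorem 3.** *Suppose that Condition S fails, and let $L>0$. The minimax root mean squared error for estimating $\theta_n$ has exact order*

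*(a) $n^{-2\alpha}$ over $\mathcal P^E_n(L)$, if $\alpha<1/4$;*

*(b) $n^{-2\alpha/(2\alpha+1)}$ over $\mathcal P^F_n(L)$, if $\alpha<1/2$.*

Both rates are slower than $n^{-1/2}$. In these ranges Condition S is therefore necessary and sufficient for uniform estimation at rate $\sqrt n$. The exponent in (a) also appears in Wang et al. (2008), for a regression variance in the presence of a rough mean.

### 4.2 No Restriction on the Path

Let $v_\infty=\lim_Kv_K$, which may be infinite.

**Corollary 1.** *Let $g$ be infinitely differentiable. Take either class, set the drift to zero and drop (3).*

*(a) If Condition S fails, no estimator is uniformly consistent in mean square.*

*(b) If Condition S holds, then for every $\varepsilon>0$ the lower limit of the local minimax risk at $\gamma$ is at least $\int_0^1v_\infty(\gamma(t))dt$.*

*(c) Suppose $g(c)=\int f\varphi_c$, where $f$ is even and $\int f^2\varphi_c<\infty$ for every positive definite $c$. Then Condition S holds, $v_\infty(a)$ is the variance of $f$ under $N(0,a)$, and the unpooled estimator $n^{-1}\sum_if(x_i)$ attains the bound in (b) as $\varepsilon\downarrow0$.*

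For the functions in (c), the largest first-order gain from pooling in a class of order $K$ is thus $\int_0^1(v_\infty-v_K)(\gamma(t))dt$.

## 5 Examples

### 5.1 One Asset

Table 1 reports the bound for several functions. For ex-post variance all steps coincide, so realized variance is efficient in every class. For quarticity, and within the range $\alpha\le1/2$, the reduction from $32/3$ to $8$ is available exactly when volatility is exogenous and $\alpha>1/4$. In the other cases realized quarticity is already efficient in the sense of Theorem 2.

For average log-variance the bound rises through infinitely many steps from $2$ to $\pi^2/2$. With exogenous volatility and $1/12<\alpha\le1/10$ it is $3.41$. About half of the classical gain from blocking then remains.

### 5.2 Several Assets

For $d=2$, Condition S is the single equation

$$
\frac{\partial^2g}{\partial c_{11}\partial c_{22}}=\frac14\,\frac{\partial^2g}{\partial c_{12}^2}.
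$$

The one-factor beta $c_{12}/c_{11}$ solves it. Its intraday average can be estimated at rate $\sqrt n$ for every $\alpha>0$, although the bound diverges as $\alpha\downarrow0$.

The correlation $c_{12}/\sqrt{c_{11}c_{22}}$, the idiosyncratic variance $c_{22}-c_{12}^2/c_{11}$ and $\log\det c$ do not solve it. Two-factor betas also fail Condition S. To see this, let $g$ be the first coefficient in the regression of asset 3 on assets 1 and 2. Where the factor covariance matrix is the identity, $\Box_{e_1,e_2}g=-c_{13}/2$.

At $\alpha=0.1$ with exogenous volatility, the minimax error is therefore of order $n^{-1/2}$ for a one-factor beta and $n^{-1/5}$ for a two-factor beta.

## 6 Conclusion

This paper gives exact efficiency bounds for ex-post variance functionals in a conditionally Gaussian model with rough volatility. The bounds form a staircase from the classical bound for blocked estimators to the variance of unpooled estimators. Feedback from returns costs one step, and with several assets a system of differential equations decides whether the parametric rate survives. The estimators require $\alpha$ and $\lambda$ to be specified. Microstructure noise, price jumps and leverage within a sampling interval are outside the model.

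## Notes

¹ A diffusion whose coefficients are independent of its Brownian motion satisfies (1), with $c_i$ the average spot covariance over the $i$-th interval. Under the continuous-time version of (3), $\theta_n$ differs from the integral of $g$ of the spot covariance by $O_p(n^{-2\alpha})$. For $\alpha\le1/4$ the distinction matters, and our results concern $\theta_n$. It is the discrete quarticity that gives the exact conditional variance, $2n^{-2}\sum_ic_i^2$, of realized variance in the driftless exogenous model.

² The least favorable models change with $n$ and approach $\gamma$ uniformly. Theorem 2 is a statement about worst-case risk. It does not conflict with limit theorems for one fixed process, such as those of Jacod & Rosenbaum (2013).

## 7 Appendix

Constants $C$ may change from line to line. They do not depend on $n$, on $i$ or on the model within a class. We write $E_j$ for expectation given $\mathcal F_j$.

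### 7.1 Two Lemmas on Polynomials

Let $\mathcal L$ be the linear span of the polynomials $c\mapsto(w'cw)^k$, for $w\in\mathbb R^d$ and $k\ge0$. It contains all affine functions.

**Lemma 1.** *(a) If $P\in\mathcal L$, then $\int P^\sharp\varphi_c=P(c)$.*

*(b) Under Condition S, the polynomial $c\mapsto D^kg(a)[c-A_1,\dots,c-A_k]$ belongs to $\mathcal L$ for all $a\in\mathcal C$, $A_j\in\mathbb S$ and $k\le J+1$.*

*(c) If Condition S holds or $K=1$, then for $a\in\mathcal C$ the function $\psi_K(\cdot\,;a)$ has mean zero and variance $v_K(a)$ under $N(0,a)$.*

*Proof.* (a) For $P(c)=(w'cw)^k$ we have $P^\sharp(x)=(w'x)^{2k}/(2k-1)!!$, whose mean is $P(c)$.

(b) Put $\Gamma(u_1,\dots,u_{2k})=D^kg(a)[u_1\circ u_2,\dots,u_{2k-1}\circ u_{2k}]$. This form is unchanged by swaps within a pair and by permutations of the pairs. We claim that it is symmetric in all its arguments.

This is clear for $k=1$. For $k\ge2$, differentiate (5) $k-2$ times, which is valid on $\mathcal C$ because $\mathcal C$ is the closure of its interior. Suppressing the last $2k-4$ arguments, we get $\Gamma(u,u,w,w)=\Gamma(u,w,u,w)$. Polarizing in $u$ and then in $w$ gives

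$$
2\Gamma(u_1,u_2,u_3,u_4)=\Gamma(u_1,u_3,u_2,u_4)+\Gamma(u_1,u_4,u_2,u_3).
$$

Each of the three pairings of four vectors is thus the average of the other two, so all three agree. Together with the earlier symmetries this proves the claim.

A symmetric multilinear form on $\mathbb R^d$ is a finite linear combination of forms $\prod_j(w'u_j)$. The matrices $u_1\circ u_2$ span $\mathbb S$, so for some scalars $\beta_{k,s}$ and vectors $w_{k,s}$,

$$
D^kg(a)[M_1,\dots,M_k]=\sum_s\beta_{k,s}\prod_{j=1}^kw_{k,s}'M_jw_{k,s}. \tag{11}
$$

This proves (b). For $k=1$, (11) needs no condition.

(c) Let $H_{2k}$ be the monic Hermite polynomial. For $w\ne0$ put $\sigma^2=w'aw$ and $h_{k,w}(x)=\sigma^{2k}H_{2k}(w'x/\sigma)$. Comparing coefficients shows that $\sharp$ maps $c\mapsto(w'cw-\sigma^2)^k$ to $h_{k,w}/(2k-1)!!$. Since $k!\,(2k-1)!!=(2k)!/2^k$, (11) gives

$$
\psi_K(\cdot\,;a)=\sum_{k=1}^K\frac{2^k}{(2k)!}\sum_s\beta_{k,s}\,h_{k,w_{k,s}} .
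$$

Under $N(0,a)$ these Hermite terms have mean zero, and $E\,h_{k,w}h_{l,\tilde w}=1_{\{k=l\}}(2k)!\,(w'a\tilde w)^{2k}$. The variance is therefore

$$
\sum_{k=1}^K\frac{4^k}{(2k)!}\sum_{s,t}\beta_{k,s}\beta_{k,t}\,(w_{k,s}'aw_{k,t})^{2k}.
$$

Substituting (11) into (6) gives the same expression. ∎

For a polynomial $R$ on $\mathbb S$ of degree at most $K$, and a function $F$ of $c$, define

$$
\mathcal D^R_aF=(\det a)^{-1/2}\,R(-2\nabla_\Lambda)\big[(\det\Lambda)^{-1/2}F(\Lambda^{-1})\big]\Big|_{\Lambda=a^{-1}},
$$

using orthonormal coordinates on $\mathbb S$. By the chain rule, $\mathcal D_a^RF$ is a linear combination of the derivatives $\partial^\nu F(a)$ with $|\nu|\le K$.

**Lemma 2.** *(a) Applied to $c\mapsto\varphi_c(x)$, the operator $\mathcal D^R_a$ gives $R(xx')\varphi_a(x)$. If $\int|f|\varphi_c<\infty$ for all positive definite $c$, then applied to $c\mapsto\int f\varphi_c$ it gives $\int f(x)R(xx')\varphi_a(x)dx$.*

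*(b) Suppose Condition S holds or $K=1$. There are Lipschitz functions $e_\nu$ on $\mathcal C$ such that $\mathcal D_aF=\sum_{1\le|\nu|\le K}e_\nu(a)\partial^\nu F(a)$ satisfies*

$$
\mathcal D_a\varphi_\cdot(x)=\psi_K(x;a)\varphi_a(x),\qquad\mathcal D_ag=v_K(a). \tag{12}
$$

*Proof.* (a) The function $(\det\Lambda)^{-1/2}\varphi_{\Lambda^{-1}}(x)$ equals $(2\pi)^{-d/2}\exp\{-\operatorname{tr}(\Lambda xx')/2\}$, and $R(-2\nabla_\Lambda)$ multiplies it by $R(xx')$. Differentiation under the integral is valid in this exponential family.

(b) By the definition of $\sharp$, $\psi_K(x;a)=R_a(xx')$ for a polynomial $R_a$ of degree at most $K$ whose coefficients are continuously differentiable in $a$. Take $\mathcal D_a=\mathcal D_a^{R_a}$. Its coefficients are Lipschitz on $\mathcal C$, and the first identity in (12) follows from (a).

Part (a) with $f=1$ and Lemma 1(c) give $\mathcal D_a1=0$, so there is no term of order zero. Finally, $T_a^K\in\mathcal L$ has the same derivatives as $g$ at $a$ up to order $K$. Part (a) with $f=(T_a^K)^\sharp$ gives

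$$
\mathcal D_ag=\mathcal D_aT^K_a=\int\{\psi_K+g(a)\}\psi_K\,\varphi_a=v_K(a).\qquad∎
$$

### 7.2 Proof of Theorem 1

*Block averages.* The variables $X_j-c_j-\mu_j\mu_j'/n$ are martingale differences with bounded moments of every order. For $i\ge\ell+2$ put $\rho_i=\min(N,i-\ell-1)^{-1/2}$. Projection on the convex set $\mathcal C$ is a contraction, and $((N+\ell)/n)^\alpha\le CN^{-1/2}$. Burkholder's inequality and (3) therefore give

$$
\|\hat c_i-c_i\|_q\le C\rho_i,\qquad\|A_{i,l}-c_i\|_q\le Cm^{-1/2}. \tag{13}
$$

By the definition of $J$ we have $(J+1)\alpha>1/2$. This is equivalent to $(J+2)\alpha/(2\alpha+1)>1/2$. Hence

$$
\frac1n\sum_i\rho_i^2\le\frac1N+\frac{C\log n}n,\qquad
\frac1n\sum_i\rho_i^{J+2}\le N^{-(J+2)/2}+\frac Cn=o(n^{-1/2}). \tag{14}
$$

*Martingale part.* Write $|P|$ for the Euclidean norm of the coefficients of a polynomial. The polynomial $P_i$ is $\mathcal F_{i-1}$-measurable, and $|P_i|$ has bounded moments of every order. If $\hat c_i$ and all $A_{i,l}$ in (7) are replaced by $c_i$, then $P_i$ becomes $T^K_{c_i}$. Thus

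$$
|P_i-T^K_{c_i}|\le C\Big(|\hat c_i-c_i|+\sum_l|A_{i,l}-c_i|\Big)\prod_l(1+|A_{i,l}|).
$$

By (13) and Hölder's inequality, the right side has $L^2$ norm at most $C(\rho_i+m^{-1/2})$. Since $z_i$ is independent of $\mathcal F_{i-1}$ and $|x_i-y_i|\le Ln^{-1/2}$, the same bound holds for $P_i^\sharp(x_i)-(T^K_{c_i})^\sharp(y_i)$.

Center this variable at its conditional mean. By Lemma 1(c) we obtain the martingale differences

$$
P_i^\sharp(x_i)-E_{i-1}P_i^\sharp(x_i)-\psi_K(y_i;c_i).
$$

By (14) their sum has second moment $o(n)$.

*Conditional mean.* We have $P_i\in\mathcal L$. Under Condition S this is Lemma 1(b). If $K=1$, the class is exogenous with $J=1$, and $P_i$ is affine.

Since $P_i^\sharp$ is even, its mean under $N(\mu,c_i)$ is an even polynomial in $\mu$. Lemma 1(a) then gives

$$
E_{i-1}P_i^\sharp(x_i)=P_i(c_i)+O(|P_i|/n).
$$

By Taylor's theorem, (13) and $q\ge2J+4$,

$$
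\|T^{J+1}_{\hat c_i}(c_i)-g(c_i)\|_2\le C\rho_i^{J+2}.
$$

By (14) these terms sum to $o(\sqrt n)$ in $L^2$. This controls the conditional mean in the feedback class.

In the exogenous class we must also bound $\sum_iZ_i$, where

$$
Z_i=D^{J+1}g(\hat c_i)[c_i-A_{i,1},\dots,c_i-A_{i,J+1}].
$$

Given $\mathcal F_{i-\ell-1}$, the pilot $\hat c_i$ and all $c_j,\mu_j$ are known, and the $A_{i,l}$ are independent. The conditional mean of $A_{i,l}$ is the block average of the $c_j$ plus $O(1/n)$. By multilinearity, Hölder's inequality and (3), the variable $\bar Z_i=E_{i-\ell-1}Z_i$ satisfies

$$
\|\bar Z_i\|_2\le C(\ell/n)^{(J+1)\alpha}=o(n^{-1/2}).
$$

By (13), $\|Z_i\|_2\le Cm^{-(J+1)/2}\le C/m$. The variables $Z_i-\bar Z_i$ are uncorrelated at lags of $\ell$ or more. Their sum therefore has second moment at most $Cn\ell/m^2=o(n)$.

*Conclusion.* The first $\ell+1$ observations contribute $O(\ell/\sqrt n)$ to the first expression in (9), so that expression tends to zero. The $\psi_K(y_i;c_i)$ are martingale differences with conditional variances $v_K(c_i)$. This gives the second part of (9).

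These differences also have bounded fourth moments. The martingale central limit theorem therefore applies to $\psi_K(y_i;c_i)/(n\bar v_n)^{1/2}$. Finally, $v_K$ is Lipschitz on $\mathcal C$, so (13) shows that $n^{-1}\sum_iv_K(\hat c_i)-\bar v_n\to0$ in probability. ∎

### 7.3 Proof of Proposition 1

If $\tau=1$, take the $U_i$ independent, uniform and $\mathcal F_0$-measurable. Then (a) is immediate, and (b) and (c) follow from $|c_i-\gamma_i|\le M\delta$.

For $\tau>1$, identify $\mathbb T$ with $[0,1)$ and define the posterior distribution function

$$
F_i(s\mid x)=\frac1{p_i(x)}\int_0^s\varphi_{C_i(t)}(x)\,dt .
$$

Let $U_1$ be uniform and let $\xi_i\sim N(0,1/\tau)$. Take $U_1$, the $z_i$ and the $\xi_i$ mutually independent, and let $\mathcal F_i=\sigma(U_1,z_1,\xi_1,\dots,z_i,\xi_i)$. Set

$$
x_i=C_i(U_i)^{1/2}z_i,\qquad U_{i+1}=F_i(U_i\mid x_i)+\xi_i\pmod 1 .
$$

Without $\xi_i$ this is the posterior matching recursion. The added rotation controls the variance of $\theta_n$.

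(a) Suppose $U_i$ is uniform and independent of $x_1,\dots,x_{i-1}$. Then $(U_i,x_i)$ is independent of those returns and has joint density $\varphi_{C_i(s)}(x)$. So $x_i$ has density $p_i$, and $F_i(\cdot\mid x_i)$ is the conditional distribution function of $U_i$ given $x_1,\dots,x_i$. It follows that $F_i(U_i\mid x_i)$ is uniform and independent of $x_1,\dots,x_i$. The same is then true of $U_{i+1}$, which completes the induction.

(b) For $a,b\in\mathcal C$ with $|a-b|\le2M\delta$,

$$
|\log\varphi_a(x)-\log\varphi_b(x)|\le\kappa(x)\equiv C\delta(1+|x|^2). \tag{15}
$$

Hence $e^{-\kappa}\le\varphi_{C_i(s)}/p_i\le e^\kappa$. This gives $F_i(s\mid x)\ge se^{-\kappa}$ and $1-F_i(s\mid x)\ge(1-s)e^{-\kappa}$. Therefore

$$
|F_i(s\mid x)-s|\le\kappa(x),\qquad|\varphi_{C_i(s)}-p_i|\le\kappa\,(\varphi_{C_i(s)}+p_i).
$$

Let $\Delta_i=F_i(U_i\mid x_i)-U_i$. Then $\|\Delta_i\|_q\le C\delta$. For each $s$ we have $\int\{F_i(s\mid x)-s\}p_i(x)dx=0$, so

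$$
|E_{i-1}\Delta_i|=\Big|\int\{F_i(U_i\mid x)-U_i\}\{\varphi_{C_i(U_i)}(x)-p_i(x)\}dx\Big|\le C\delta^2 .
$$

The distance on the circle between $U_i$ and $U_{i+k}$ is at most $|\sum_{j=i}^{i+k-1}(\Delta_j+\xi_j)|$, and also at most one. By Burkholder's inequality, $\delta^2\le1/\tau$ and $\alpha\le1/2$, its $L^q$ norm is at most

$$
C\min\{1,\ \delta\sqrt k+\delta^2k+\sqrt{k/\tau}\}\le C\min\{1,\sqrt{k/\tau}\}\le C(k/\tau)^\alpha .
$$

Thus $\|c_{i+k}-c_i\|_q\le(L_0+M\delta)(k/n)^\alpha+C\delta(k/\tau)^\alpha$. Since $\tau\le n$, this gives (b).

(c) The $U_i$ form a Markov chain. Let $f\in L^2(\mathbb T)$ have mean zero, and put $\tilde f(s)=Ef(s+\xi_i)$. Its Fourier series shows that $\tilde f$ has mean zero and $\|\tilde f\|_2\le e^{-2\pi^2/\tau}\|f\|_2$. Now

$$
E[f(U_{i+1})\mid U_i]=E[\tilde f(F_i(U_i\mid x_i))\mid U_i],
$$

and both $U_i$ and $F_i(U_i\mid x_i)$ are uniform. By Jensen's inequality each transition operator maps mean-zero functions to mean-zero functions, with norm at most $e^{-2\pi^2/\tau}$. Since $\operatorname{Var}g(c_i)\le C\delta^2$,

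$$
|\operatorname{Cov}(g(c_i),g(c_j))|\le C\delta^2e^{-2\pi^2|i-j|/\tau}.
$$

Summing over $i$ and $j$ proves (c). ∎

### 7.4 Proof of Theorem 2

The upper bound follows from (9) and the continuity of $v_K$. For the lower bound put $\bar v=\int_0^1v_K(\gamma(t))dt$. We may assume $\bar v>0$.

*Step 1: weights that imitate $\mathcal D_a$.* Choose a smooth closed curve $S:\mathbb T\to\mathbb S$ that passes through every point whose coordinates lie in $\{0,\dots,K\}$. No nonzero polynomial of degree at most $K$ vanishes on this curve. The monomials $S(s)^\nu$, $|\nu|\le K$, are thus linearly independent in $L^2(\mathbb T)$. Let $b_\nu$ be the dual basis in their span, so that $\int b_\nu S^{\nu'}ds=1_{\{\nu=\nu'\}}$.

For small $\delta>0$, and with $e_\nu$ from Lemma 2, put

$$
B_i(s)=\sum_{1\le|\nu|\le K}\nu!\,e_\nu(\gamma_i)\,\delta^{-|\nu|}\,b_\nu(s).
$$

Then $\int B_i\,ds=0$. For a constant $C_1$ that does not depend on $\delta$,

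$$
\sup|B_i|\le C_1\delta^{-K},\qquad\sup|B_i-B_j|\le C_1\delta^{-K}(|i-j|/n)^\alpha. \tag{16}
$$

For any $K+1$ times continuously differentiable $F$, Taylor's theorem gives

$$
\Big|\int B_i(s)F(\gamma_i+\delta S(s))\,ds-\mathcal D_{\gamma_i}F\Big|\le C\delta\sup_{|c-\gamma_i|\le\delta\sup|S|}|D^{K+1}F(c)|. \tag{17}
$$

*Step 2: a family of models.* Fix $\bar h>0$ and $0<\eta<1$. Set

$$
\delta=(2C_1\bar h/\sqrt n)^{1/K},\qquad
\tau=\begin{cases}1&\text{in the exogenous class,}\\ \eta\,\delta^{-2}&\text{in the feedback class.}\end{cases}
$$

For $|h|\le\bar h$, the function $\pi_{i,h}=1+hB_i/\sqrt n$ is a probability density on $[0,1]$ with values in $[1/2,3/2]$. Its quantile function $Q_{i,h}$ is 2-Lipschitz and fixes $0$ and $1$. By (16),

$$
\sup|Q_{i,h}-Q_{j,h}|\le2\sup|\pi_{i,h}-\pi_{j,h}|\le(|i-j|/n)^\alpha .
$$

For large $n$, Proposition 1 therefore applies to $S_i(s)=S(Q_{i,h}(s))$, with $M$ independent of $n$, $h$, $\bar h$ and $\eta$. Write $E^h$ for expectation in the resulting model.

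In this model $\max_i|c_i-\gamma_i|\le M\delta\to0$. The excess Hölder constant $C\delta(n/\tau)^\alpha$ is a constant, depending on $\bar h$ and $\eta$, times

$$
n^{(2J\alpha-1)/(2K)} .
$$

Indeed, the exponent is $\alpha-1/(2J)$ in the exogenous class and $\alpha-(1+2\alpha)/(2J+2)$ in the feedback class.

If $1/(2\alpha)$ is not an integer, the exponent is negative. The whole family then lies in the local class for any $L>L_0$ and all large $n$. If $1/(2\alpha)$ is an integer, the exponent is zero, and the same holds for all $L$ above a threshold depending on $\bar h$ and $\eta$.

*Step 3: slope and information.* The returns are independent with densities

$$
p_{i,h}=p_{i,0}+\frac h{\sqrt n}\,\dot p_i,\qquad\dot p_i=\int B_i(s)\varphi_{\gamma_i+\delta S(s)}\,ds .
$$

Likewise $E^h\theta_n=E^0\theta_n+h\zeta_n/\sqrt n$. By (12) and (17),

$$
\zeta_n=\frac1n\sum_i\int B_i(s)\,g(\gamma_i+\delta S(s))\,ds=\frac1n\sum_iv_K(\gamma_i)+O(\delta)\to\bar v .
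$$

On $\mathcal C$ we have $|D_c^{K+1}\varphi_c(x)|\le C(1+|x|)^{2K+2}\varphi_c(x)$. So (12), (15) and (17) give

$$
|\dot p_i(x)|\le\big\{|\psi_K(x;\gamma_i)|+C\delta(1+|x|)^{2K+2}e^{\kappa(x)}\big\}\varphi_{\gamma_i}(x),\qquad p_{i,h}\ge e^{-\kappa}\varphi_{\gamma_i}.
$$

For small $\delta$, any fixed polynomial times $e^{3\kappa}$ has a bounded integral against $\varphi_{\gamma_i}$. Hence $\int\dot p_i^2/p_{i,h}\le v_K(\gamma_i)+C\delta$. The Fisher information for $h$ therefore satisfies

$$
\sup_{|h|\le\bar h}I_n(h)=\sup_{|h|\le\bar h}\frac1n\sum_i\int\frac{\dot p_i^2}{p_{i,h}}\le\bar v+o(1).
$$

*Step 4: the bound.* We use the van Trees inequality (Gill & Levit 1995) with prior density $\bar h^{-1}\cos^2(\pi h/2\bar h)$ on $[-\bar h,\bar h]$. It states that, for a target affine in $h$ with slope $b$, every estimator has average squared error at least $b^2/(\sup_hI_n(h)+\pi^2/\bar h^2)$. Its regularity conditions hold because the likelihood is positive and polynomial in $h$, with bounded information. Thus, for any $\tilde\theta$,

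$$
\sup_{|h|\le\bar h}nE^h(\tilde\theta-E^h\theta_n)^2\ge\frac{\zeta_n^2}{\sup_hI_n(h)+\pi^2/\bar h^2}.
$$

By Proposition 1(c), $n\operatorname{Var}(\theta_n)\le C\delta^2\tau\le C\eta$ for large $n$, with $C$ independent of $\bar h$ and $\eta$. For the values of $L$ in Step 2, the triangle inequality in $L^2$ gives

$$
\liminf_n\mathcal R_n(\varepsilon,L)^{1/2}\ge\frac{\bar v}{(\bar v+\pi^2/\bar h^2)^{1/2}}-(C\eta)^{1/2}.
$$

Letting $\bar h\to\infty$ and $\eta\to0$ completes the proof. ∎

### 7.5 Proof of Theorem 3

*Lower bounds.* By continuity there are $a\in\operatorname{int}\mathcal C$ and vectors $u,w$ with $\Box_{u,w}g(a)\ne0$. Consider two curves of the kind that appear in the mean value theorem of Ásgeirsson (1937):

$$
S^0(s)=\cos(2\pi s)(uu'+ww'),\qquad S^1(s)=\cos(2\pi s)(uu'-ww')+2\sin(2\pi s)\,u\circ w .
$$

For $t\in\mathbb R^d$ write $(t'u,t'w)=\varrho(\cos\phi,\sin\phi)$. Then

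$$
t'S^0(s)t=\varrho^2\cos(2\pi s),\qquad t'S^1(s)t=\varrho^2\cos(2\pi s-2\phi).
$$

These have the same law when $s$ is uniform. The two mixtures $\int\varphi_{a+\delta S^j(s)}ds$ thus have the same characteristic function.

Apply Proposition 1 with $\gamma\equiv a$, $L_0=0$ and $S_i=S^j$, for $j=0,1$. This gives two models with the same law of returns. Let $\bar\theta^j$ be the mean of $\theta_n$ in model $j$. Both curves have mean zero, so Taylor's theorem gives

$$
\bar\theta^0-\bar\theta^1=\delta^2\,\Box_{u,w}g(a)+O(\delta^3).
$$

By the triangle inequality and Proposition 1(c), any estimator has, in one of the two models, root mean squared error at least

$$
\tfrac12|\bar\theta^0-\bar\theta^1|-C\delta(\tau/n)^{1/2}. \tag{18}
$$

For (a) take $\delta=\eta n^{-\alpha}$ and $\tau=1$. For (b) take $\delta=\eta n^{-\alpha/(2\alpha+1)}$ and $\tau=\delta^{-2}$. For a small fixed $\eta>0$, Proposition 1(b) puts both models in the class. In the stated ranges of $\alpha$ the last term of (18) is $o(\delta^2)$. Hence (18) is of order $\delta^2$, as required.

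*Upper bound in (b).* Use (8) with the affine polynomial $P_i=T^1_{\hat c_i}$. The martingale part is $O(n^{-1/2})$ in $L^2$. By (13) and (14) the remaining error is $O(1/N+\ell/n)$.

*Upper bound in (a).* Define

$$
G_i(M_0,\dots,M_J)=\sum_{k=0}^{J+1}\frac1{k!}\binom{J+1}k^{-1}\sum_{0\le j_1<\dots<j_k\le J}D^kg(\hat c_i)[M_{j_1}-\hat c_i,\dots,M_{j_k}-\hat c_i].
$$

This function is symmetric and affine in each argument, and $G_i(c,\dots,c)=T^{J+1}_{\hat c_i}(c)$. The difference

$$
G_i(M_0,\dots,M_J)-\frac1{J+1}\sum_{j=0}^JT^{J+1}_{\hat c_i}(M_j)
$$

vanishes when all arguments are equal. By symmetry its gradient vanishes there too. On $\mathcal C^{J+1}$ it is therefore $O(\max_j|M_j-M_0|^2)$.

Take $\tilde\theta=n^{-1}\sum_{i\ge\ell+2}G_i(X_i,\dots,X_{i-J})$. By exogeneity, the mean of the $i$-th summand given $\mathcal F_{i-J-1}$ is $G_i(c_i,\dots,c_{i-J})+O(1/n)$. The centered summands are bounded in $L^2$ and uncorrelated at lags above $J$, so they contribute $O(n^{-1/2})$. By (3) and (13),

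$$
\Big\|G_i(c_i,\dots,c_{i-J})-\frac1{J+1}\sum_{j=0}^Jg(c_{i-j})\Big\|_2\le C(n^{-2\alpha}+\rho_i^{J+2}).
$$

Summing and using (14) gives $\|\tilde\theta-\theta_n\|_2\le C(n^{-2\alpha}+n^{-1/2})$. ∎

### 7.6 Proof of Corollary 1

(a) Use (18) with $\tau=1$ and a small fixed $\delta$.

(b) The path $\gamma$ is Hölder for every smaller exponent. Apply the exogenous lower bound of Theorem 2 along a sequence $\alpha\downarrow0$ with $1/(2\alpha)$ never an integer. The models in its proof are driftless. The result follows by monotone convergence.

(c) The normal density satisfies $D_c\varphi_c[u\circ w]=\frac12(u'\nabla_x)(w'\nabla_x)\varphi_c$. It therefore solves (5) as a function of $c$, and so does $g$.

Every even polynomial in $x$ of degree at most $2K$ can be written as $R(xx')$ with $R$ of degree at most $K$. By Lemmas 1 and 2(a),

$$
\int f(x)R(xx')\varphi_a(x)dx=\mathcal D^R_ag=\mathcal D^R_aT^K_a=\int(T^K_a)^\sharp(x)R(xx')\varphi_a(x)dx .
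$$

So $(T_a^K)^\sharp$ is the orthogonal projection of $f$, in $L^2(\varphi_a)$, on the even polynomials of degree at most $2K$. Even polynomials are dense among the even functions in that space. Hence $v_K(a)$ increases to the variance of $f$ under $N(0,a)$, which is continuous in $a$.

Finally, the $f(x_i)-g(c_i)$ are martingale differences. The unpooled estimator therefore has scaled risk exactly $n^{-1}\sum_iE\,v_\infty(c_i)$, which proves the last claim. ∎

**Table 1: The Efficiency Bound $v_K$**

| $g$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=\infty$ |
|---|---|---|---|---|---|---|
| $c$ | 2 | 2 | 2 | 2 | 2 | 2 |
| $\sqrt c$ | 0.500 | 0.542 | 0.554 | 0.560 | 0.563 | $\pi/2-1$ |
| $\log c$ | 2 | 2.667 | 3.022 | 3.251 | 3.413 | $\pi^2/2$ |
| $c^2$ | 8 | 32/3 | 32/3 | 32/3 | 32/3 | 32/3 |
| $c^3$ | 18 | 42 | 45.2 | 45.2 | 45.2 | 45.2 |
| $1/c$ | 2 | 4.667 | 7.867 | 11.524 | 15.587 | $\infty$ |
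| $c_{12}/c_{11}$ | 1 | 1.667 | 2.200 | 2.657 | 3.063 | $\infty$ |

Entries are values of (6) at $c=1$, or at the $2\times2$ identity matrix in the last row. For $1/(2J+2)<\alpha\le1/(2J)$, column $K=J$ applies to exogenous volatility and column $K=J+1$ to volatility with feedback.
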